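# A Short Proof of the Oracle Property for the Adaptive Sparse Group Lasso in Laplace Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ye stated an oracle property for the adaptive sparse group Lasso in a mixture of linear regressions with Laplace errors. We give a short proof of it. The model is correctly specified, the numbers of components and covariates are fixed, and the Fisher information at the true parameter is finite and positive definite. The penalty levels are $o_p(n^{-1/2})$ on nonzero coefficients and groups, and the Lasso levels on zero coefficients are of larger order than $n^{-1/2}$. We show that a $\sqrt n$-consistent local maximizer exists, and that every such maximizer is sparse and asymptotically normal. The proof rests on the fact that the rescaled log-likelihood is concave up to a bounded quadratic term. Sparsity and normality then follow from one inequality applied in two directions, with no expansion of the score and no third derivatives.

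**Keywords:** Mixture Regression, Laplace Distribution, Adaptive Sparse Group Lasso, Oracle Property, Semiconcavity

## 1. Introduction

Mixtures of regressions describe populations made of several subpopulations, and Song, Yao and Xing [1] used Laplace errors to make them robust. Wang and Ye [2] combined this model with the adaptive sparse group Lasso of [3]. Their Theorem 1 asserts that a $\sqrt n$-consistent local maximizer of the penalized log-likelihood exists. Their main result, Theorem 2, asserts that any such estimator is sparse and asymptotically normal.

The usual proof of results of this type is due to Fan and Li [4], and it was carried over to mixtures in [5] and [6]. It expands the likelihood to obtain the rate, the score in the zero coordinates to obtain sparsity, and the penalized score equation to obtain normality. A second approach works with limits of the criterion itself. It is used for convex criteria in [7] and [8], and Poignard [9] treats the adaptive sparse group Lasso with a convex criterion. Kinoshita and Yoshida [10] allow nonconvex criteria, but they study global maximizers and assume a uniform quadratic expansion and a Hölder bound.

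The Laplace mixture log-likelihood is neither smooth nor concave. The proof in [2] follows Fan and Li, and its equation (45) requires the negative normalized Hessian to converge to the Fisher information. This already fails for one component. The second derivative in the intercept is zero wherever it exists, while the corresponding information is $2/\sigma^2$.

The proof below avoids the Hessian limit and the score equation. We write the log-density as a minimum of finitely many smooth functions. On the $n^{-1/2}$ scale, this makes the log-likelihood concave after a bounded multiple of the squared norm is subtracted. One expansion, computed at a fixed point, is then automatically uniform. In addition, every local maximizer satisfies an inequality for steps of finite length. One step gives sparsity and another gives normality. Of the regularity conditions A1–A4 in [2] we need only A4, at the true parameter, and we do not need the lower bound on the group penalty levels.

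The ingredients have well-known sources. The convexity lemma is from Andersen and Gill [11] and Pollard [12], and we combine it with a mean and variance calculation as Hjort and Pollard [13] do. The mean is identified as in Le Cam's theory of local asymptotic normality [14, Chapter 7]. Lemma 2 is a form of the subgradient inequality for weakly convex functions, which Davis and Drusvyatskiy [15] use in studying stationary points of empirical risks. Shapiro [16] used a related near-convexity property of the parameter set to control local optimizers. The ball argument for existence, and the comparison of penalty gain with likelihood loss, come from [4]. Our contribution is to combine these tools into a short, complete proof for this model.

Section 2 sets up the model and the penalty. Section 3 proves the two theorems. Section 4 shows that the same proof covers smooth densities, and Section 5 concludes.

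## 2. Model Overview

### 2.1. Mixture Regression with Laplace Errors

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $z=(x,y)\in\mathbb R^p\times\mathbb R$. The law of $x$ does not involve the parameter, and $y$ has conditional density

$$
f(y\mid x,\Psi)=\sum_{j=1}^g\frac{\pi_j}{\sqrt2\,\sigma_j}\exp\Big(-\frac{\sqrt2\,|r_j|}{\sigma_j}\Big),\qquad r_j=y-\alpha_j-x^{\mathrm T}\beta_j. \tag{1}
$$

Here $p$ and $g$ are fixed and known. The parameter $\Psi$ consists of $\pi_1,\dots,\pi_{g-1}$ and all $(\alpha_j,\beta_j,\sigma_j^2)$, with $\pi_g=1-\sum_{j<g}\pi_j$. It ranges over an open set $\Omega$ on which every $\pi_j$ and $\sigma_j^2$ is positive. The true value is $\Psi_0\in\Omega$, and $E$ denotes expectation under $\Psi_0$. Put

$$
\ell(z;\Psi)=\log f(y\mid x,\Psi),\qquad L_n(\Psi)=\sum_{i=1}^n\ell(z_i;\Psi).
$$

### 2.2. The Adaptive Sparse Group Lasso Penalty

Split each $\beta_j$ into fixed groups $\beta_j^{[1]},\dots,\beta_j^{[K]}$. The penalized log-likelihood is $F_n=L_n-P_n$, where

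$$
P_n(\Psi)=n\sum_{j=1}^g\pi_j\Big(\sum_{t=1}^p\lambda_{jt1}|\beta_{jt}|+\sum_{k=1}^K\lambda_{jk2}\|\beta_j^{[k]}\|\Big). \tag{2}
$$

The levels $\lambda_{jt1},\lambda_{jk2}\in[0,\infty]$ may depend on $n$ and on the data. Infinite levels arise when adaptive weights come from a sparse initial estimator, and we set $\infty\cdot0=0$.

A *maximum penalized log-likelihood estimator* is a statistic that, with probability tending to one, is a local maximizer of $F_n$ at which $F_n$ is finite. The neighborhood on which it maximizes $F_n$ may be arbitrarily small.

## 3. Asymptotic Properties

Write $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_2$ collects the regression coefficients whose true value is zero, so that $\Psi_0=(\Psi_{01},0)$. Other vectors are split in the same way. If there are no such coefficients, all statements about the second block are omitted. As in [2], let

$$
a_n=\max_{\beta_{0jt}\ne0}\lambda_{jt1},\qquad a_n^*=\max_{\beta_{0j}^{[k]}\ne0}\lambda_{jk2},\qquad b_n=\min_{\beta_{0jt}=0}\lambda_{jt1},
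$$

an empty maximum being zero.

Almost surely no $r_j$ vanishes at $\Psi_0$, so the score $s(z)=\nabla\ell(z;\Psi_0)$ exists. Our only regularity condition is the following.

**A.** The Fisher information $I=E(ss^{\mathrm T})$ is finite and positive definite.

The block of $I$ belonging to $\Psi_1$ is denoted by $I_1$. It is the information in the model with $\Psi_2=0$.

Fix a closed ball $U\subset\Omega$, centered at $\Psi_0$, on which no truly nonzero coefficient vanishes. For $\mu$ in the ball $U_n=\sqrt n\,(U-\Psi_0)$, define

$$
\Lambda_n(\mu)=L_n(\Psi_0+\mu/\sqrt n)-L_n(\Psi_0),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n s(z_i).
$$

**Lemma 1.** *Under condition A the following hold.*

*1) There are random $\kappa_n$, converging in probability to a constant $\kappa>0$, such that $\Lambda_n(\mu)-\kappa_n\|\mu\|^2$ is concave on $U_n$.*

*2) We have $S_n\to^d N(0,I)$ and, uniformly on every ball $\|\mu\|\le M$,*

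$$
\Lambda_n(\mu)=\mu^{\mathrm T}S_n-\tfrac12\mu^{\mathrm T}I\mu+o_p(1). \tag{3}
$$

**Proof.** We have $\|\partial\ell/\partial\beta_j\|=\sqrt2\,\tau_j\|x\|/\sigma_j$, where the posterior component probabilities $\tau_j$ sum to one. Condition A therefore gives $E\|x\|^2<\infty$. Put $w=1+\|x\|^2+y^2$. Its mean under $\Psi$ is finite and continuous in $\Psi$, because $E_\Psi y^2=\sum_j\pi_j\{\sigma_j^2+E(\alpha_j+x^{\mathrm T}\beta_j)^2\}$.

1) Since $-|r|=\min(r,-r)$,

$$
\ell=\min_{\epsilon\in\{-1,1\}^g}\ell_\epsilon,\qquad \ell_\epsilon=\log\sum_{j=1}^g e^{q_j},\qquad q_j=\log\frac{\pi_j}{\sqrt2\,\sigma_j}+\frac{\sqrt2\,\epsilon_jr_j}{\sigma_j}. \tag{4}
$$

On $U$, the first two derivatives of $q_j$ are bounded by a constant times $\sqrt w$. With the probability weights $\gamma_j=e^{q_j-\ell_\epsilon}$,

$$
\nabla\ell_\epsilon=\sum_j\gamma_j\nabla q_j,\qquad \nabla^2\ell_\epsilon\preceq\sum_j\gamma_j\big(\nabla^2q_j+\nabla q_j\nabla q_j^{\mathrm T}\big).
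$$

Hence, for some constant $C>0$, each $\ell_\epsilon$ is $C\sqrt w$-Lipschitz on $U$, and $\ell_\epsilon-Cw\|\Psi-\Psi_0\|^2$ is concave there. Both properties pass to the minimum $\ell$. Summing over the sample proves 1), with $\kappa_n=Cn^{-1}\sum_iw(z_i)$.

2) Fix $\mu$ and let $D_n=\ell(z;\Psi_0+\mu/\sqrt n)-\ell(z;\Psi_0)$. Then $\sqrt nD_n\to\mu^{\mathrm T}s$ almost surely. The convergence also holds in $L^2$, since $nD_n^2\le C^2\|\mu\|^2w$. Moreover,

$$
0\le n(e^{D_n}-1-D_n)\le\tfrac12C^2\|\mu\|^2\,w\,(1+e^{D_n}).
$$

The upper bound converges almost surely, and its mean converges to the mean of its limit, because $E(we^{D_n})=E_{\Psi_0+\mu/\sqrt n}\,w\to Ew$. Dominated convergence with a varying bound [17] therefore applies. As $Ee^{D_n}=1$, it gives

$$
-nED_n=E\big[n(e^{D_n}-1-D_n)\big]\to\tfrac12\mu^{\mathrm T}I\mu .
$$

In particular $\mu^{\mathrm T}Es=\lim\sqrt nED_n=0$ for every $\mu$, so the central limit theorem applies to $S_n$. The variable $\Lambda_n(\mu)-\mu^{\mathrm T}S_n$ has mean $nED_n$ and variance at most $E(\sqrt nD_n-\mu^{\mathrm T}s)^2\to0$. This proves (3) at each fixed $\mu$.

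The convexity lemma ([11, Theorem II.1]; see also [13, Lemma 1]) states that if random concave functions on an open convex set converge pointwise in probability to a finite nonrandom function, then they converge uniformly in probability on compact subsets. Apply it to $\Lambda_n(\mu)-\mu^{\mathrm T}S_n-\kappa_n\|\mu\|^2$ on $\|\mu\|<M+1$. ∎

By tightness, (3) is also uniform on a ball of random radius $O_p(1)$, and $\Lambda_n$ is uniformly $O_p(1)$ there. Such a ball lies in $U_n$ with probability tending to one.

We next record two properties of the penalty. Assume that $\sqrt n(a_n+a_n^*)\to^p0$. We work on the event that $a_n+a_n^*$ is finite, whose probability tends to one, and put

$$
R_n(\mu)=P_n(\Psi_0+\mu/\sqrt n)-P_n(\Psi_0).
$$

First, $\Psi_1\mapsto P_n(\Psi_1,0)$ is a linear combination of finitely many fixed functions that are smooth on $U$, with coefficients at most $n(a_n+a_n^*)$. Writing $P_n'$ and $P_n''$ for its gradient and Hessian, we obtain

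$$
\eta_n:=n^{-1/2}\sup_{(\Psi_1,0)\in U}\big(\|P_n'(\Psi_1)\|+\|P_n''(\Psi_1)\|\big)\to^p0 . \tag{5}
$$

In particular, $\mu_1\mapsto R_n(\mu_1,0)$ is $\eta_n$-Lipschitz.

Second, shrinking $\mu_2$ leaves every $\pi_j$ unchanged and increases no group norm. Let $\pi_*=\min_U\min_j\pi_j>0$. The Lasso terms alone then give

$$
R_n\big(\mu_1,(1-v)\mu_2\big)+v\,\pi_*\sqrt n\,b_n\|\mu_2\|\le R_n(\mu),\qquad \mu\in U_n,\ 0\le v\le1. \tag{6}
$$

The next lemma replaces the score equation.

**Lemma 2.** *Let $\hat\mu$ be a local maximizer of $\Lambda_n-R_n$ with $R_n(\hat\mu)<\infty$, and let $\hat\mu$ and $\hat\mu+h$ lie in $U_n$. If $c\in\mathbb R$ and $R_n(\hat\mu+uh)-R_n(\hat\mu)\le cu$ for all small $u>0$, then*

$$
\Lambda_n(\hat\mu+h)-\Lambda_n(\hat\mu)\le c+\kappa_n\|h\|^2. \tag{7}
$$

**Proof.** By Lemma 1, $\phi(u)=\Lambda_n(\hat\mu+uh)-\Lambda_n(\hat\mu)-\kappa_nu^2\|h\|^2$ is concave on $[0,1]$, and $\phi(0)=0$. Local maximality gives $\phi(u)\le cu$ for small $u>0$. Hence $\phi(1)\le\phi(u)/u\le c$. ∎

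**Theorem 1.** *Assume condition A, $\sqrt n\,a_n\to^p0$ and $\sqrt n\,a_n^*\to^p0$. Then there is a maximum penalized log-likelihood estimator with $\|\hat\Psi_n-\Psi_0\|=O_p(n^{-1/2})$.*

**Proof.** Let $m>0$ be the smallest eigenvalue of $I$, and put $\rho_n=1+2\|S_n\|/m=O_p(1)$. By (6) and (5), $R_n(\mu)\ge R_n(\mu_1,0)\ge-\eta_n\|\mu\|$. Thus (3) gives, uniformly on the sphere $\|\mu\|=\rho_n$,

$$
\Lambda_n(\mu)-R_n(\mu)\le\rho_n\|S_n\|-\tfrac m2\rho_n^2+o_p(1)\le-\tfrac m2+o_p(1).
$$

The function $\Lambda_n-R_n$ is upper semicontinuous and vanishes at $0$. With probability tending to one, its maximum over $\|\mu\|\le\rho_n$ is therefore finite and attained in the interior. Choose a maximizer $\hat\mu$ measurably, set $\hat\mu=0$ on the exceptional event, and take $\hat\Psi_n=\Psi_0+\hat\mu/\sqrt n$. ∎

**Theorem 2.** *Assume the conditions of Theorem 1 and $\sqrt n\,b_n\to^p\infty$. Then every $\sqrt n$-consistent maximum penalized log-likelihood estimator $\hat\Psi_n=(\hat\Psi_1,\hat\Psi_2)$ has the following properties as $n\to\infty$.*

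*1) Sparsity: $P(\hat\Psi_2=0)\to1$.*

*2) Asymptotic normality: $\sqrt n(\hat\Psi_1-\Psi_{01})=I_1^{-1}S_{n1}+o_p(1)$, and*

$$
\sqrt n\left\{\Big[\frac{P_n''(\Psi_{01})}n+I_1\Big](\hat\Psi_1-\Psi_{01})+\frac{P_n'(\Psi_{01})}n\right\}\to^dN(0,I_1). \tag{8}
$$

**Proof.** Put $\hat\mu=\sqrt n(\hat\Psi_n-\Psi_0)=O_p(1)$. Both steps $h$ below are $O_p(1)$. We may therefore work on the event, of probability tending to one, that $\hat\mu$ is a local maximizer with finite penalty and that $\hat\mu,\hat\mu+h\in U_n$.

1) On the event $\hat\mu_2\ne0$, take $h=(0,-\hat\mu_2/\|\hat\mu_2\|)$. By (6) with $v=u/\|\hat\mu_2\|$, Lemma 2 applies with $c=-\pi_*\sqrt n\,b_n$. It gives

$$
\pi_*\sqrt n\,b_n\le\kappa_n+2\sup_{\|\mu\|\le\|\hat\mu\|+1}|\Lambda_n(\mu)|.
$$

The right side is $O_p(1)$ and the left side tends to infinity in probability. Hence $P(\hat\mu_2\ne0)\to0$.

2) We may now assume $\hat\mu_2=0$. Put

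$$
d=S_{n1}-I_1\hat\mu_1=O_p(1),\qquad \delta=\frac1{2\kappa+\|I_1\|},\qquad h=(\delta d,0),
$$

where $\|I_1\|$ is the operator norm. By (5), Lemma 2 applies with $c=\eta_n\|h\|=o_p(1)$. Evaluating the left side of (7) by (3), we get

$$
\delta\|d\|^2-\tfrac12\delta^2d^{\mathrm T}I_1d\le\kappa\delta^2\|d\|^2+o_p(1).
$$

By the choice of $\delta$, this implies $\tfrac12\delta\|d\|^2\le o_p(1)$. Therefore

$$
I_1\hat\mu_1=S_{n1}+o_p(1)\to^dN(0,I_1).
$$

By (5), the left side of (8) differs from $I_1\hat\mu_1$ by at most $\eta_n(1+\|\hat\mu_1\|)=o_p(1)$. ∎

Theorems 1 and 2 contain the corresponding theorems of [2], once the misprints there are corrected: "$n\to0$" should read $n\to\infty$, and the sparsity probability should tend to one.

The hypotheses are easy to check for the adaptive levels

$$
\lambda_{jt1}=\lambda_{j1}/|\tilde\beta_{jt}|,\qquad \lambda_{jk2}=\lambda_{j2}/\|\tilde\beta_j^{[k]}\|,
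$$

where $\lambda_{j1},\lambda_{j2}>0$ and $\tilde\beta$ is $\sqrt n$-consistent. If $\sqrt n\lambda_{j1}\to0$ and $\sqrt n\lambda_{j2}\to0$ for all $j$, the conditions on $a_n$ and $a_n^*$ hold. If also $n\lambda_{j1}\to\infty$ for all $j$, so does the condition on $b_n$, because $\sqrt n\lambda_{jt1}=n\lambda_{j1}/(\sqrt n|\tilde\beta_{jt}|)$ and the denominator is $O_p(1)$ when $\beta_{0jt}=0$. Theorem 1, applied to a Lasso penalty of level $o(n^{-1/2})$, shows that such a $\tilde\beta$ exists.

## 4. Smooth Densities

Conditions A2 and A3 of [2] can also be read in the classical way, with one exceptional null set for all $\Psi$ near $\Psi_0$. On that reading they describe smooth models rather than (1). Since the form of the density entered our proofs only through Lemma 1, these models are covered as well.

**Proposition 3.** *Replace (1) by a family of joint densities $f(z;\Psi)$ with common support that satisfies condition A, and keep the penalty (2). Suppose that, for $z$ in the support and outside one null set, $f(z;\cdot)$ has third partial derivatives near $\Psi_0$. Suppose that in this neighborhood the first two derivatives of $f$ are bounded by $M_1(z)$ and the third derivatives of $\log f$ by $M_2(z)$, where $\int M_1<\infty$ and $EM_2<\infty$. Then Lemma 1 holds, and hence so do Theorems 1 and 2.*

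**Proof.** Take $U$ inside the given neighborhood, and let $H(z;\Psi)$ be the Hessian of $\log f$. The bound $M_1$ allows us to differentiate $\int f=1$ twice. This gives $Es=0$ and $EH(z;\Psi_0)=-I$, and in particular $S_n\to^dN(0,I)$. The bound $M_2$ gives $\|H(z;\Psi)-H(z;\Psi_0)\|\le CM_2(z)\|\Psi-\Psi_0\|$ on $U$.

The Hessian of $\Lambda_n$ is $n^{-1}\sum_iH(z_i;\Psi_0+\mu/\sqrt n)$. On $U_n$ its norm is bounded by the sample mean of one integrable function, which we take as $\kappa_n$. On bounded sets it converges uniformly in probability to $-I$, which gives (3). ∎

## 5. Conclusion

For the correctly specified Laplace mixture regression model of fixed dimension, we have proved the oracle property of every $\sqrt n$-consistent local maximizer, assuming a finite positive definite information matrix and the stated rates for the penalty levels. The representation (4) supplies the concavity needed to make the expansion uniform, and inequality (7) yields both conclusions of the main theorem. As in [2], the result is local: it does not say that a particular algorithm finds a consistent maximizer, and it does not treat an unknown number of components.
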